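\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\ba}{\bar\alpha}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathcal R}
\newcommand{\KK}{\mathcal K}
\newcommand{\HH}{\mathcal H}
\newcommand{\de}{\mathrm d}
\newcommand{\Tr}{\operatorname{Tr}}

\begin{document}

\begin{center}{\Large\bf
Weakly noisy gradient descent is blind to the onset of spurious minima in a mean field model of confluent tissues}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}
{\bf\boldmath
We consider the mean field model of confluent tissues in which $\alpha N$ rotationally invariant Gaussian quadratic forms on the $N$-dimensional sphere must all equal $p_0$, with $0<\alpha<1$. Spurious local minima of the square loss first appear, in exponential number, at an explicit point $p_*(\alpha)$. We prove that gradient descent with weak but nonzero thermal noise, started at random, does not feel this transition. It reaches any prescribed positive energy density, in a time independent of $N$, up to a value of $p_0$ strictly larger than $p_*$. For $\alpha=1/4$ one has $p_*\simeq1.841$, while replica symmetry breaks at $p_0=1$. As $\alpha\to1$ the two thresholds differ by a diverging factor: $p_*$ is of order $(1-\alpha)^{1/2}$, and the dynamics succeeds for all $p_0$ below a constant times $(1-\alpha)^{1/3}$. The reason is that the spurious minima cannot be reached by any odd Lipschitz function of Gaussian randomness. We do not decide whether the dynamics reaches the thermodynamic rigidity transition.
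}

\vspace{10pt}
\noindent\rule{\textwidth}{1pt}
\tableofcontents
\noindent\rule{\textwidth}{1pt}

\section{Introduction}
In Vertex and Voronoi models of confluent tissues, every cell tries to attain a target shape. The tissue is liquid when all cells can do so, and rigid otherwise \cite{Bi}. Non-linear regression poses the same problem, with data points in place of cells. In both cases one tries to solve many non-linear equations by descending their square loss, and one wants to know how far this can succeed.

Urbani \cite{U} proposed a system of random quadratic equations on the sphere as a mean field model of this situation, see also \cite{F}. Kamali and Urbani \cite{KU} derived its dynamical mean field theory (DMFT) and integrated it numerically. They observed that gradient descent ignores the replica symmetry breaking (RSB) transition. At $\alpha=1/4$, RSB sets in at $p_G=1$, whereas their estimate for the failure of gradient descent is $p_0\simeq1.86$, close to the satisfiability point $p_J\simeq1.87$. They asked for a theory of the dynamical transition.

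Montanari and Subag \cite{MS,MS2} identified the best Lipschitz algorithm for such systems. It is a form of Hessian descent, and their guarantee for gradient descent concerns only the strongly overparametrized regime. The usual way to go further is to show that bad minima do not exist, as in the literature on topological trivialization \cite{HStriv,MSa}. In the same spirit, Kent-Dobias \cite{KD} proposed to bound the performance of local algorithms by counting marginal minima. Such arguments stop as soon as the minima appear. Physics calculations indicate that in problems with a planted signal the dynamics goes further, because of an instability toward the signal \cite{SM,MBB}. The present model has no signal.

The purpose of this work is to prove that the dynamics nevertheless succeeds in the presence of exponentially many spurious minima. We show (i) that this happens on a non-empty interval of $p_0$ for every $\alpha<1$, and (ii) that near the isostatic point $\alpha=1$ the ratio of the endpoints of this interval diverges. The results hold for gradient descent with arbitrarily weak thermal noise, in the order of limits of DMFT. We use the noise only to leave saddles of extensive index.

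The idea is to regard getting stuck as a search problem, and to prove that this problem is hard. Tools designed to show that algorithms fail then show that the dynamics succeeds. For (i) we use the overlap gap property \cite{Gam,GJW}. For (ii) we construct an explicit submartingale, in the spirit of Hessian descent \cite{Sub} and of the branching overlap gap property \cite{HSlip}. The closest precedent is the theorem of Huang and Sellke \cite{HSstab} that Langevin dynamics does not find \emph{strictly stable} optima of spherical spin glasses. We have to exclude the marginal ones as well, since these are where glassy dynamics normally ends.

This work is organized as follows. Sec.~\ref{sec:model} defines the model and states the results. Sec.~\ref{sec:traps} introduces traps and the statement that they are unreachable. We prove that statement just beyond $p_*$ in Sec.~\ref{sec:count}, and near isostaticity in Sec.~\ref{sec:iso}. Sec.~\ref{sec:dyn} applies it to the dynamics, and we end with some perspectives.

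\section{The model and the main results}\label{sec:model}

\subsection{The model}
Fix $\alpha\in(0,1)$ and $p_0\ge0$, and write
\[
M=\lfloor\alpha N\rfloor,\qquad \ba=1-\alpha,\qquad B=\alpha p_0^2 .
\]
Let $W_1,\dots,W_M$ be independent $N\times N$ GOE matrices, with variance $1/N$ off the diagonal and $2/N$ on it. On the unit sphere of $\mathbb R^N$ the energy density is
\begin{equation}
E(x)=\tfrac12|F(x)-b|^2,\qquad F_\mu(x)=\tfrac12\,x\cdot W_\mu x,\qquad b_\mu=p_0/\sqrt N .
\end{equation}
Thus $|b|^2\to B$. In the notation of \cite{KU}, $h_\mu=\sqrt N F_\mu$ and $H=NE$. We keep the diagonal couplings, so that the covariance of the $h_\mu$ is exactly $G(z)=z^2/2$.

For $B>\ba$ define
\begin{equation}\label{eq:Sigma0}
\Sigma_0(B)=\frac\alpha2\log\frac{2(B-\ba)}{\alpha B}-(B-\ba)-\frac\ba2\log\ba .
\end{equation}
This function is concave and tends to $-\infty$ as $B\downarrow\ba$. It is positive at $B_0=2\ba/(1+\ba)$ and at $s=\sqrt\ba>B_0$. Indeed, the inequality $\log v>2(v-1)/(v+1)$ for $v>1$ gives
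\[
\Sigma_0(B_0)=\frac\ba2\Big(\log\frac1\ba-\frac{2\alpha}{1+\ba}\Big)>0,\qquad
\frac{\Sigma_0(s)}{1-s}>\frac{1-s^2}{3+s}+\frac{2s^2}{1+s}-s>0 .
\]
Hence $\Sigma_0$ has a unique zero $B_*$ in $(\ba,B_0)$, and it is positive on $(B_*,\sqrt\ba]$. We set $p_*=\sqrt{B_*/\alpha}$, so that
\begin{equation}\label{eq:pstar}
\ba<\alpha p_*^2<2\ba .
\end{equation}

\subsection{The dynamics}
We consider gradient descent with thermal noise on the sphere,
\begin{equation}\label{eq:dyn}
\de x_t=-\nabla E(x_t)\,\de t-T\,\frac{N-1}N\,x_t\,\de t+\sqrt{\frac{2T}N}\,(I-x_tx_t^{\sf T})\,\de\beta_t .
\end{equation}
Here $\nabla$ is the spherical gradient, $\beta$ is a standard Brownian motion, and $x_0$ is uniform on the sphere. This is the dynamics of \cite{KU} with $\Gamma(t,t')=2T\delta(t-t')$. We write w.h.p.\ for ``with probability tending to one as $N\to\infty$''. The positive constants $c,C$ never depend on $N$.

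\subsection{Statement of the results}
\begin{theorem}\label{thm:main}
There is a universal $c_0>0$ and, for every $\alpha\in(0,1)$, a number $p_D$ with
\begin{equation}\label{eq:pD}
p_D>p_*,\qquad p_D\ge c_0(1-\alpha)^{1/3},\qquad \alpha p_D^2\le\sqrt{1-\alpha},
\end{equation}
such that the following holds for all $p_0<p_D$. For every $e_0>0$ there is $T_0>0$ such that, for all fixed $T\in(0,T_0]$ and $t\ge C(\alpha,p_0)/T$,
\[
\lim_{N\to\infty}\PP\big(E(x_t)>e_0\big)=0 .
\]
\end{theorem}

The number $p_D$ is a lower bound on the dynamical threshold, and we do not claim that it is sharp. The next statement describes the landscape in which the dynamics moves.

\begin{proposition}\label{prop:land}
If $p_0<p_*$, then w.h.p.\ $E$ has no local minimum of positive energy. If $p_0>p_*$ and $\alpha p_0^2\le\sqrt{1-\alpha}$, then $\min E\to0$ in probability, and there is $c>0$ such that w.h.p.\ $E$ has at least $e^{cN}$ local minima with $E\ge c$ and $\nabla^2E\succeq c$.
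\end{proposition}

On the whole interval $(p_*,p_D)$ there are thus exponentially many wells with extensive barriers, and the randomly initialized dynamics misses all of them. For $\alpha=1/4$, Eq.~\eqref{eq:Sigma0} gives $p_*\simeq1.841$. The RSB instability is at $4\alpha p_G^2=1$ \cite{U}, so Eq.~\eqref{eq:pstar} shows that $p_G<p_*<p_D$ whenever $\alpha\le3/4$. One can also fix a small $p_0$ and add constraints. Spurious minima then appear when $1-\alpha$ is of order $p_0^2$, but the dynamics keeps interpolating as long as $1-\alpha>(p_0/c_0)^3$.

\section{Traps and Lipschitz protocols}\label{sec:traps}

\subsection{Definitions}
Put $W(y)=\sum_\mu y_\mu W_\mu$, and let $D(x)$ be the $M\times N$ Jacobian of $F$, so that $D(x)^{\sf T}y=W(y)x$. A standard net argument gives $\|W\|:=\sup_{|y|=1}\|W(y)\|\le C$ with probability at least $1-e^{-N}$. On this event the derivatives of $E$ are bounded in operator norm.

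At a point of positive energy define
\[
w=|b-F(x)|,\qquad y=\frac{b-F(x)}w,\qquad\lambda=x\cdot W(y)x .
\]
The gradient, and the Hessian on $x^\perp$, are
\begin{equation}\label{eq:hess}
\nabla E=-w\,(W(y)x-\lambda x),\qquad \nabla^2E=wS,\qquad S=\lambda-W(y)+\frac{D(x)^{\sf T}D(x)}w .
\end{equation}
We will see that the bulk spectrum of $S$ starts at $\lambda-\phi(w)$, where
\begin{equation}\label{eq:phi}
\phi(w)=\min_{s>0}\Big(s+\frac1s-\frac\alpha{s+w}\Big)\ge\phi(0)=2\sqrt\ba=:\lambda_0 .
\end{equation}
A point $x$ of positive energy is an \emph{$\epsilon$-trap} if $|W(y)x-\lambda x|\le\epsilon$ and $\lambda\ge\phi(w)-\epsilon$. Marginal minima are included in this definition.

A sequence of random points $x$ on the sphere is a \emph{Lipschitz protocol} if $|x-\mathcal A(\xi)|\to0$ in probability, where $\xi$ is a standard Gaussian vector of any dimension, independent of the disorder, and $\mathcal A$ is odd and $L/\sqrt N$-Lipschitz with $L$ fixed. The map $\mathcal A$ may depend on the disorder in an arbitrary way.

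\begin{theorem}\label{thm:avoid}
There is $p_D$ satisfying Eq.~\eqref{eq:pD} with the following property. For each $p_0<p_D$ there is $\epsilon>0$ such that, for every Lipschitz protocol $x$ and every $e_0>0$,
\[
\PP\big(x\text{ is an $\epsilon$-trap and }E(x)\ge e_0\big)\to0 .
\]
\end{theorem}

It is convenient to treat $y,\lambda,w$ as independent variables. We call $(\lambda,w)$ \emph{admissible} if $w\ge0$ and $\lambda\ge\phi(w)$. We introduce the following map and its Jacobian:
\[
\RR_{\lambda,w}(x,y)=\begin{pmatrix}W(y)x-\lambda x\\F(x)-b+wy\end{pmatrix},\qquad
\KK=\begin{pmatrix}W(y)-\lambda&D(x)^{\sf T}\\D(x)&w\end{pmatrix}.
\]
A pair of unit vectors with $|\RR_{\lambda,w}|\le\epsilon$ is an \emph{$\epsilon$-zero}. Since $x\cdot W(y)x=2y\cdot F(x)$, it satisfies $|2y\cdot b-\lambda-2w|\le3\epsilon$. Replacing $\lambda$ by $\max(\lambda,\phi(w))$ turns an $\epsilon$-trap into a $2\epsilon$-zero with admissible parameters.

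\subsection{Spectra, uniformly on phase space}
We use the Fock space model of free probability \cite{NS,Shl}. Let $\mathcal U,\mathcal V$ be real Hilbert spaces with isometries
\[
\ell_1,\ell_1':\mathcal U\to\mathcal U,\qquad \ell_2,\ell_2':\mathcal V\to\mathcal U,\qquad \ell_3,\ell_3':\mathcal U\to\mathcal V
\]
whose ranges are pairwise orthogonal. Each space contains a unit vector, the vacuum, orthogonal to all these ranges. Set
\[
\mathsf A=\ell_1+\ell_1^*,\quad \mathsf A'=\ell_1'+\ell_1'^*,\quad
\mathsf D=\sqrt\alpha\,\ell_3+\ell_2^*,\quad \mathsf D'=\sqrt\alpha\,\ell_3'+\ell_2'^* .
\]

\begin{lemma}\label{lem:unif}
The normalized trace of a fixed word in $W(y),W(y'),D(x),D(x')$ and their transposes converges in probability to the vacuum expectation of the same word in $\mathsf A,\mathsf A',\mathsf D,\mathsf D'$. The convergence is uniform over all orthonormal pairs $(x,x')$ and $(y,y')$.
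\end{lemma}
\begin{proof}
For fixed vectors, the four matrices restricted to $\{x,x'\}^\perp$ are independent GOE and rectangular Gaussian matrices. By Wick's formula the limit is a sum over non-crossing pairings. A pair $D^{\sf T}\cdots D$ has weight $\alpha$, and pairs $D\cdots D^{\sf T}$ and $W\cdots W$ have weight one. The vacuum expectation is the same sum. On $\{\|W\|\le C\}$ the normalized trace is an $O(1/N)$-Lipschitz function of the standardized couplings, so a Lipschitz extension of it has deviations of probability $e^{-cN^2}$. It is also $O(1)$-Lipschitz in the four vectors. As in \cite{Sub}, a net of size $e^{CN}$ concludes.
\end{proof}

Let $s_w$ be the minimizer in Eq.~\eqref{eq:phi}. It satisfies $1=s_w^{-2}-\alpha(s_w+w)^{-2}$, so $s_w\ge\sqrt\ba$. For admissible parameters put
\begin{equation}\label{eq:Lambda}
\Lambda(\lambda,w)=\min_{0<s\le s_w}\Big(\lambda s-\frac{s^2}2-\log s-1+\alpha\log(s+w)\Big).
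\end{equation}

\begin{lemma}\label{lem:spec}
(a) For every $\epsilon>0$ there is $c>0$ such that w.h.p.\ $S$ has at least $cN$ eigenvalues below $-c$ at every point of positive energy with $\lambda<\phi(w)-\epsilon$. In particular, all local minima of positive energy are $\epsilon$-traps.

(b) Fix admissible $(\lambda,w)$ and $\eta>0$. For each small enough $\delta>0$, w.h.p.\ all unit vectors $x,y$ satisfy $\frac12\log\det(\KK^2+\delta^2)\le N(\Lambda+\eta)$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:unif} all limiting spectra can be computed with independent matrices. For $w>0$, the limiting law of $S$ is the free convolution of a semicircle and a Marchenko--Pastur law. Its resolvent $s=\lim N^{-1}\Tr S^{-1}$ is the smaller positive root of $\lambda=s+1/s-\alpha/(s+w)$, and its lower edge is $\lambda-\phi(w)$, see \cite{MS}. This proves (a) for $w$ bounded away from zero, by compactness. For small $w$ we have $\lambda<\lambda_0-\epsilon/2$, and we restrict $S$ to $\ker D(x)$. There $W(y)$ has a semicircle law of radius $\lambda_0$. This also holds uniformly, since zero is an isolated atom of mass $\ba$ in the limiting law of $D^{\sf T}D$.

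For (b), note that multiplying a matrix on either side by a matrix of unit determinant with bounded inverse only changes $\delta$ into $C\delta$ in an upper bound on its regularized determinant. We may therefore use block elimination. For $w>0$ it reduces $\KK$ to $\mathrm{diag}(-S,w)$. By monotone convergence, the limit $\delta\to0$ gives $\alpha\log w$ plus the logarithmic potential of $S$. This sum equals $\Lambda$, since both have derivative $s$ in $\lambda$ and they agree as $\lambda\to\infty$.

For $w=0$ the singular values of $D$ are bounded below. Elimination leaves the compression of $W(y)-\lambda$ to $\ker D$, and a block of absolute determinant $\det DD^{\sf T}$. These contribute $\lambda s-s^2/2-\ba\log(s/\ba)-\ba$ and $-\alpha-\ba\log\ba$, whose sum is again $\Lambda$.
\end{proof}

\subsection{What a trapped protocol would provide}\label{sec:red}
Suppose that the conclusion of Theorem~\ref{thm:avoid} fails for some $\epsilon$. After projecting $\mathcal A$ on the unit ball, put
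\[
X=\mathcal A(\xi),\qquad Y=\frac{b-F(X)}{\max(|b-F(X)|,\sqrt{e_0})} .
\]
Along a subsequence we can fix realizations of the disorder, inside any event that holds w.h.p., for which $|x-X|\to0$ in probability and the probability of being trapped stays bounded below. The pair $(X,Y)$ is then an $O(N^{-1/2})$-Lipschitz function of $\xi$. By Gaussian concentration, $|X|$, $|b-F(X)|$, $X\cdot W(Y)X$ and $|W(Y)X|$ converge to constants along a further subsequence. Hence there are deterministic admissible $(\lambda,w)$ such that, in probability over $\xi$,
\begin{equation}\label{eq:red}
|X|,|Y|\to1,\qquad |F(X)-b+wY|\to0,\qquad |W(Y)X-\lambda X|\le2\epsilon+o(1).
\end{equation}
Moreover $\EE X=0$, because $\mathcal A$ is odd. The next two sections show that this is impossible.

\section{Counting traps and pairs of traps}\label{sec:count}

\subsection{One and two replicas}\label{sec:gauss}
Fix admissible $(\lambda,w)$ and put $m=(\lambda+2w)/(2\sqrt B)$. Let $\Omega$ be the set of pairs of unit vectors with $|2y\cdot b-\lambda-2w|\le1/N$. The projection of $W(y)x$ on $x^\perp$ and the vector $F(x)$ are independent Gaussians, with covariances $I/N$ and $I/(2N)$. Their density at $(0,b-wy)$, integrated over $\Omega$, is $e^{N\Theta+o(N)}$ with
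\[
\Theta=\frac{1+\alpha}2+\frac\alpha2\log\frac{2(1-m^2)}\alpha-(B-w\lambda-w^2).
\]
We set $\Theta=-\infty$ if $m\ge1$. The annealed complexity is $\Sigma=\Theta+\Lambda$, and $\Sigma(\lambda_0,0)=\Sigma_0(B)$.

Write $\lambda+2w=2(\sqrt\ba+v)$, so that $v\ge w$, and put $\chi=2\sqrt\ba\,v+v^2$. For $B>\ba$, the choice $s=\sqrt\ba$ in Eq.~\eqref{eq:Lambda} gives
\begin{equation}\label{eq:max}
\begin{split}
\Sigma(\lambda,w)-\Sigma_0(B)&\le\frac\alpha2\log\Big(1-\frac\chi{B-\ba}\Big)+2\sqrt\ba\,v+2wv-w^2+\alpha\log\Big(1+\frac w{\sqrt\ba}\Big)\\
&\le-\chi\Big(\frac\alpha{2(B-\ba)}-1-\frac\alpha{2\ba}\Big).
\end{split}
\end{equation}
The last bracket is positive for $B<B_0$. Thus $\Sigma<0$ at all admissible parameters when $B<B_*$. When $B=B_*$, the only exception is $(\lambda_0,0)$.

For two points of $\Omega$ put $q=x_1\cdot x_2$, $Q=q^2$ and $r=y_1\cdot y_2=m^2+(1-m^2)\rho$, with $|\rho|\le1$. The relative volume of such pairs has exponent $\frac12\log(1-Q)+\frac\alpha2\log(1-\rho^2)$. The joint density has three factors.
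\begin{itemize}
\item The parts of $W(y_i)x_i$ orthogonal to $x_1,x_2$ have correlation $rq$ and are independent of the rest. They contribute $-\frac12\log(1-r^2Q)$.
\item The vectors $F_i=F(x_i)$ have correlation $Q$, and $|F_i|^2=B-w\lambda-w^2\le B$. They contribute at most $-\frac\alpha2\log(1-Q^2)+2BQ/(1+Q)$.
\item Given $F_1,F_2$, the vector $f=D(x_1)x_2$ has mean $2q(F_1+F_2)/(1+Q)$ and covariance $\frac{(1-Q)^2}{(1+Q)N}I$. The two remaining conditions are $y_i\cdot f=\lambda q$. Since $y_i\cdot(F_1+F_2)=\lambda+w(1-r)\ge\lambda$, they cost at least $Q\lambda^2/[(1+Q)(1+r)]$.
\end{itemize}
For $Q$ bounded away from one, the integrated pair density therefore has exponent at most $2\Theta+\Delta$, where
\begin{equation}\label{eq:Delta}
\Delta(Q,\rho)=\frac12\log\frac{1-Q}{1-r^2Q}+\frac\alpha2\log\frac{1-\rho^2}{1-Q^2}+\frac Q{1+Q}\Big(2B-\frac{\lambda^2}{1+r}\Big).
\end{equation}
These exponents also control approximate zeros. A different argument for a statement of this type is given in \cite{HStriv}.

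\begin{lemma}\label{lem:first}
Fix admissible $(\lambda,w)$. If $\Sigma<0$, there is $\epsilon>0$ such that w.h.p.\ there is no $\epsilon$-zero. If $0<q_0<1$ and $2\Sigma+\sup_\rho\Delta(q_0^2,\rho)<0$, there is $\epsilon>0$ such that w.h.p.\ no two $\epsilon$-zeros have $|x_1\cdot x_2-q_0|\le\epsilon$.
\end{lemma}
\begin{proof}
Let $\varphi$ be the centered Gaussian density on $\mathbb R^{N+M}$ with covariance $\delta^6I/N$. Suppose that $z_0$ is a $\delta^4$-zero, with Jacobian $\KK$. A centered Gaussian vector $h$ with covariance $\delta^6(\KK^2+\delta^2)^{-1}/N$ has density at most $\det(\KK^2+\delta^2)^{1/2}\varphi(\KK h)$. With probability at least $1/2$ it satisfies $|h|\le2\delta^2$ and $|\KK h|\le2\delta^3$. In that case $|\RR(z_0+h)-\KK h|\le C\delta^4$, and so $\varphi(\RR(z_0+h))\ge e^{-C\delta N}\varphi(\KK h)$. By Lemma~\ref{lem:spec}(b),
\begin{equation}\label{eq:ball}
\int_{|h|\le2\delta^2}\varphi(\RR(z_0+h))\,\de h\ge\tfrac12e^{-N(\Lambda+\eta+C\delta)} .
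\end{equation}

This ball lies in the $\delta$-neighborhood of $\Omega$. On that neighborhood, $\EE\varphi(\RR(z))$ is the density at zero of $\RR(z)$ plus independent noise of covariance $\delta^6I/N$. All but boundedly many eigenvalues of its covariance are those used above, up to a factor $1+O(\delta)$. The others are at least $\delta^6/N$. The quadratic cost is at least that of the marginal $F(x)$. Hence the expected integral over the neighborhood is at most $e^{N(\Theta+o_\delta(1))}$. Markov's inequality and Eq.~\eqref{eq:ball} prove the first claim.

For the second claim, integrate $\varphi(\RR(z_1))\varphi(\RR(z_2))$ over pairs with $|x_1\cdot x_2-q_0|\le\delta$. We now bound the quadratic cost by that of the marginal $(F_1,F_2,(y_1+y_2)\cdot f)$. Its covariance is uniformly non-degenerate, because $1+r\ge2m^2$. The expectation has exponent at most $2\Theta+\sup_\rho\Delta+o_\delta(1)$, and we apply Eq.~\eqref{eq:ball} twice.
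\end{proof}

\begin{lemma}\label{lem:Delta}
Let $(\lambda,w)=(\lambda_0,0)$ and $\ba<B\le\sqrt\ba$.

(a) There are $c,Q_0>0$ such that $\Delta\le-cQ$ for all $Q\le Q_0$ and all $\rho$.

(b) If $B>B_*$, there is $c>0$ such that $\Delta\le-cQ$ for all $Q<1$ and all $\rho$.
\end{lemma}
\begin{proof}[Proof of (a)]
We have $\Delta=\frac\alpha2\log(1-\rho^2)+Qg(\rho)+O(Q^2)$, with $g$ Lipschitz and
\[
g(0)=\frac{1-m^2}{2(1+m^2)}\big[4B-(1+m^2)^2\big].
\]
This is negative because $B\le\ba/B=m^2<1$. Finally, $-\alpha\rho^2/2+CQ|\rho|\le C'Q^2$.
\end{proof}
Part (b) is only needed for Proposition~\ref{prop:land}, and we prove it in Sec.~\ref{sec:exist}.

\subsection{The first traps have an overlap gap}\label{sec:ogp}
We now prove the conclusion of Theorem~\ref{thm:avoid} for $B<B_*+\delta_\alpha$, with some $\delta_\alpha>0$. The parameters of approximate zeros lie in a compact set, and $\RR$ is Lipschitz in $(\lambda,w,b)$. If $B<B_*$, then Eq.~\eqref{eq:max}, Lemma~\ref{lem:first} and a finite cover show that w.h.p.\ there are no $\epsilon$-traps at all, for small $\epsilon$. Together with Lemma~\ref{lem:spec}(a), this also proves the first part of Proposition~\ref{prop:land}.

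Let $\RR_*$ be the map with $B=B_*$ and $(\lambda,w)=(\lambda_0,0)$. It has $\Sigma=0$. By Lemmas~\ref{lem:first} and \ref{lem:Delta}(a), there are $q_0\in(0,1)$ and $\epsilon_1>0$ such that w.h.p.\ no two $\epsilon_1$-zeros of $\RR_*$ have overlap within $\epsilon_1$ of $q_0$.

At $B=B_*$, the admissible parameters at distance at least $\epsilon_1/4$ from $(\lambda_0,0)$ have $\Sigma<0$. A finite cover gives $\epsilon_2\le\epsilon_1/4$ such that w.h.p.\ none of them has an $\epsilon_2$-zero. Take $\epsilon=\epsilon_2/8$, and choose $\delta_\alpha$ so that $\sqrt{B_*+\delta_\alpha}-\sqrt{B_*}\le\epsilon_2/2$. For $B_*\le B<B_*+\delta_\alpha$, the parameters in Eq.~\eqref{eq:red} must then be within $\epsilon_1/4$ of $(\lambda_0,0)$. So the normalized pair $(X,Y)$ is an $\epsilon_1$-zero of $\RR_*$ with probability tending to one.

Now let $\xi,\xi'$ have correlation $a$. The mean overlap $\EE\,X(\xi)\cdot X(\xi')$ is continuous in $a$. It vanishes at $a=0$ and equals $1-o(1)$ at $a=1$. Choose $a$ so that it equals $q_0$. By Gaussian concentration the overlap itself is $q_0+o(1)$, which produces a forbidden pair. \qed

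\subsection{The traps exist}\label{sec:exist}
\begin{proof}[Proof of Lemma~\ref{lem:Delta}(b)]
Put $\gamma=\alpha/(2\ba)$ and $\zeta=B/\ba-1$. The hypothesis $B\le\sqrt\ba$ reads $\gamma\ge\zeta+\zeta^2/2$. Use the variables
\[
\theta=\frac{1-Q}{1+Q},\qquad\sigma=\frac{1-r}{1+r}\in(0,\zeta),\qquad\eta=\zeta-\sigma,\qquad a=\frac{2\sigma}{2\sigma+\theta(1+\sigma^2)} .
\]
Let $\omega(\sigma)=2\sigma-\log\frac{(1+\sigma)^2}{1+\sigma^2}\ge0$. Substitution in Eq.~\eqref{eq:Delta} gives
\[
\Phi:=2\Delta+2\Sigma_0=\alpha\log\frac a\alpha+\ba\log\frac{1-a}\ba+\alpha\log\frac{\eta(1+\theta)^2}\zeta-\ba\,\omega(\sigma)-2\ba\theta\eta .
\]
In particular $\Phi\le2\alpha\theta$. Suppose that $\sup_{Q\ge Q_0}\Delta\ge0$. Since $\Sigma_0>0$, this bound and part (a) show that the supremum is attained at an interior point, where $\Phi>0$. Changing a negative $\rho$ into $-\rho$ increases $\Delta$. Hence $\rho\ge0$ at this point, that is, $\sigma\le\zeta/(2+\zeta)$. The stationarity equations are
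\[
a=\alpha\frac{1-\theta}{1+\theta}+2\ba\theta\eta,\qquad
\alpha\Big(1-\frac\sigma\eta\Big)=a(1+\theta\sigma)+2\ba\sigma\Big(\frac\sigma{1+\sigma}-\theta\Big).
\]
Put $h=\theta/(1+\theta)$. Define $d<1$ and $K>0$ by $\eta=\gamma(1-h)(1-d)$ and $\sigma=\gamma hK$, and let $j=\theta d$. Then $a=\alpha(1-j)/(1+\theta)$, and the equations become
\begin{equation}\label{eq:K}
K=(1+\sigma^2)(1-j)-2\sigma(1+d),\qquad K\Big[\frac{1+j}{1-d}+\frac\sigma{1+\sigma}\Big]=1+d-(1-j)\sigma .
\end{equation}

If $d\le0$, then $K\ge(1-\sigma)^2$ and
\[
\gamma=\frac\eta{1-d}+\frac\sigma K\le\zeta-\sigma+\frac\sigma{(1-\sigma)^2}\le\zeta+\frac{\zeta^2(4+\zeta)}{4(2+\zeta)}<\zeta+\frac{\zeta^2}2,
\]
contrary to the hypothesis. So $0<d<1$. Eliminating $K$ from Eq.~\eqref{eq:K} yields
\[
d^2(1-\theta)\big[1+\sigma+2\sigma^2+\theta(1+\sigma)(1+\sigma^2)\big]=d(1+\theta)\sigma(4+3\sigma+\sigma^2)+2\sigma^2(1-\sigma).
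\]
It follows that $(d-j)(1+\sigma+2\sigma^2)\ge4\sigma(1+\sigma)$. This gives first $\sigma<2/7$, and then $\sigma\le\frac27(d-j)$. By the second equation in \eqref{eq:K},
\[
\Pi:=\frac{1-d^2}K\le(1+j)\frac{1+2\sigma}{1-\sigma^2}\le(1+j)\Big(1+\frac52\sigma\Big).
\]
Hence $u:=2\sigma(1+d)/K$ satisfies $u(1-d)=2\sigma\Pi\le\frac{48}{49}d$.

We have $(1-a)/\ba=1+u=(1+\sigma^2)(1-j)/K$. Use also $\zeta/\gamma\ge(1-d)^{1-h}K^h$ and $\log(1-j)\le-j$. This gives
\[
\frac\Phi{\alpha h}\le\mathcal G-\log(1+\sigma^2)-\frac{K\omega(\sigma)}{2\sigma},
\]
where
\[
\mathcal G=d+\log(1-d)+(1-d)\big[(1+\tfrac1u)\log(1+u)-1\big]+d\big[(1+\tfrac2u)\log(1+u)-2\big].
\]
The first bracket is at most $u/2$. The second increases with $u$, and $u\le d/(1-d)$. Therefore
\[
\mathcal G\le\sigma\Pi-d-(1-d)\log(1-d)\le\sigma\Pi-\frac{d^2}2-\frac{d^3}6 .
\]
Next, $\omega/(2\sigma)\ge\sigma-\frac23\sigma^2$, $K\le1$ and $\log(1+\sigma^2)\ge\frac23\sigma^2$. Thus $\Phi/(\alpha h)\le\sigma(\Pi-K)-d^2/2-d^3/6$. Finally,
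\[
\sigma(\Pi-K)\le\sigma\Big(\frac{19}7j+\frac92\sigma+2\sigma d\Big)\le\frac2{49}(1-\theta)(9+10\theta)d^2+\frac8{49}d^3<\frac{d^2}2+\frac{d^3}6 .
\]
So $\Phi<0$, a contradiction.
\end{proof}

\begin{proof}[Proof of the second part of Proposition~\ref{prop:land}]
We use the second moment method for critical points, as in \cite{Sub2}. The derivatives of $\Delta$ in $\lambda$ and $m$ are $O(Q)$ uniformly, since $1-r^2Q\ge2m^2(1-r)$. By Lemma~\ref{lem:Delta}(b), we thus have $\Delta\le0$ and $\Sigma>0$ for admissible parameters near $(\lambda_0,0)$.

Fix such a $\lambda>\lambda_0$, and then a small $w>0$. For independent GOE and Gaussian matrices, w.h.p.\ $S\succeq c$. Indeed this holds on $\ker D$ by convergence of the GOE edge, and $D^{\sf T}D/w$ is large on the orthogonal complement.

The critical points of $E$ with positive energy correspond to the critical points with negative value of the Gaussian field $\mathcal L(x,y)=y\cdot(F(x)-b)$ on the product of spheres. On the event $\|W\|\le C$, let $\mathcal N$ count those in $\Omega$ that satisfy
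\[
|\mathcal L+w|\le1/N,\qquad S|_{x^\perp}\succeq c,\qquad\big|\log|\det\nabla^2\mathcal L|-N\Lambda\big|\le\eta N .
\]
Set $\mathcal N=0$ off this event. The Hessian of $\mathcal L$ is the compression of $\KK$ to the tangent space, up to $O(1/N)$. Its random blocks are independent of $\mathcal L$ and $\nabla\mathcal L$, and conditioning on these changes $\|W\|$ by $O(1)$. The last two requirements, and the norm bound with $C$ large, thus have conditional probability tending to one. The Kac--Rice formula \cite[Ch.~6]{AW} gives $\EE\mathcal N\ge e^{N(\Sigma-2\eta)}$.

Each counted point is a minimum of $E$ with Hessian at least $cw/2$. Two of them therefore have either $x_1=\pm x_2$ or $Q\le1-c'$. In the latter region the pair distribution is non-degenerate unless $y_1=y_2$. Almost surely no such pair occurs: it has $2N+M-3$ parameters and would solve $2N+2M-6$ non-degenerate Gaussian equations. The prefactor $(1-r^2)^{-1/2}$ in the pair density is absorbed by the volume factor $(1-\rho^2)^{(M-4)/2}$. The Kac--Rice formula for pairs gives
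\[
\EE\mathcal N^2\le2\,\EE\mathcal N+e^{N(2\Sigma+3\eta)} .
\]
By the Paley--Zygmund inequality, $\PP(\mathcal N\ge e^{N\Sigma/2})\ge e^{-8\eta N}$ for small $\eta$.

By Gaussian isoperimetry, w.h.p.\ there is a disorder $W'$ in this event with $\|W-W'\|\le C\sqrt\eta$. The two energies differ by $O(\sqrt\eta)$ in $C^2$ norm. The Hessian bound $cw/2$ does not depend on $\eta$, so for small $\eta$ all the minima persist and remain distinct. Their energies are close to $w^2/2$. Since $w$ can be taken arbitrarily small, we also get $\min E\to0$.
\end{proof}

\section{Unreachable traps near the isostatic point}\label{sec:iso}
In this section we prove the conclusion of Theorem~\ref{thm:avoid} for $B<c_0^2\,\ba^{2/3}$. A trap must have its residual $y$ aligned with $b$, because $2y\cdot b=\lambda+2w$. We show that a Lipschitz protocol cannot produce enough alignment.

\subsection{An inequality in Fock space}
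For unit vectors $u\in\mathcal U$ and $v\in\mathcal V$, put
\[
\delta_1^2=\langle v,\mathsf Du\rangle^2+\langle v,\mathsf D'u\rangle^2,\qquad
\delta_2^2=\tfrac14\langle u,\mathsf Au\rangle^2+\tfrac14\langle u,\mathsf A'u\rangle^2 .
\]

\begin{lemma}\label{lem:fock}
There are universal $\kappa\in(\frac12,1)$ and $\epsilon_0\in(0,\frac12)$ with the following property. Let $0<\tau\le\epsilon_0$ and $\ba\le\epsilon_0\tau$. Then for all unit $u,v$ and all $\nu\ge0$, with $\theta=\tau\nu^2$,
\[
\mathcal Q:=\kappa\Big(\theta-\frac13\Big)+(1-\epsilon_0)\Big(\frac{|\mathsf Au+\nu\mathsf D^*v|^2}\tau+\frac{3|\mathsf Du|^2}{\tau^2}\Big)-\frac{\delta_1^2}{5\tau}-\frac{3\delta_2^2}{(1+6\theta)\tau}\ge0 .
\]
\end{lemma}
\begin{proof}
\emph{Choice of $\kappa$.} Let $z=\min(1,(1+6\theta)/3)$ and
\[
g(\theta)=\kappa\Big(\theta-\frac13\Big)+\frac{4-2z}{\theta(5-z)^2}-\frac1{3z^2}.
\]
For $\theta\ge1/3$ and $\frac12<\kappa<1$ we have $g\ge\sqrt{\kappa/2}-(1+\kappa)/3>0$. For $\theta\le1/3$ and $\kappa=\frac12$, the bound $3z^2(1-z)\le4/9$ gives
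\[
g\ge\frac{12(2-z)}{(3z-1)(5-z)^2}-\frac{10}{27z^2}.
\]
The right side is positive on $(\frac13,1]$, because
\[
162z^2(2-z)-5(3z-1)(5-z)^2=\Big(z-\frac45\Big)^2\Big(\frac{979}5-177z\Big)+\frac{39}{25}\Big(z-\frac15\Big).
\]
Also $g\to\infty$ as $\theta\to0$. We can thus fix $\kappa$ slightly above $\frac12$ so that $\inf_{\theta>0}g>0$.

\emph{Rescaling.} Suppose that the lemma fails for every $\epsilon_0$. Take a sequence of counterexamples with $\epsilon_0\to0$, and define
\[
z_1=\frac{\mathsf Au+\nu\mathsf D^*v}{\sqrt\tau},\quad z_2=\frac{\mathsf Du}\tau,\quad p=\frac{\ell_1^*u}{\sqrt\tau},\quad f=\sqrt\alpha\,\ell_3^*v,\quad h=\ell_2^*u,
\]
\[
\iota_1=\frac{|\ell_1'^*u|}{\sqrt\tau},\quad\iota_2=\frac{|\ell_2'^*u|}{\sqrt\tau},\quad\iota_3=\frac{|\ell_3'^*v|}{\sqrt\tau},\quad a=\langle u,p\rangle,\quad n=\sqrt\theta .
\]
Orthogonality of the ranges gives $|f|^2\le1-\tau\iota_3^2$ and $|h|^2\le1-\tau(|p|^2+\iota_1^2+\iota_2^2)$. Moreover
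\begin{equation}\label{eq:d12}
\delta_1^2/\tau\le\tau|z_2|^2+(\iota_2+\iota_3)^2,\qquad\delta_2^2/\tau\le a^2+\iota_1^2 .
\end{equation}
Computing the norms of $\ell_1u+\nu\ell_2v$ and $\sqrt\alpha\,\ell_3u$ gives the identities
\begin{equation}\label{eq:iso}
|\sqrt\tau(z_1-p)-\nu f|^2=1+\nu^2,\qquad|\tau z_2-h|^2=\alpha .
\end{equation}

By the triangle and Cauchy--Schwarz inequalities, Eq.~\eqref{eq:iso} implies
\[
\iota_3\le|z_1|+|p|,\qquad|p|^2+\iota_1^2+\iota_2^2\le2|z_2|+2\epsilon_0 .
\]
Hence $\mathcal Q\ge\kappa\theta+\frac12|z_1|^2+2|z_2|^2-C(1+|z_2|)$ far enough along the sequence. Since $\mathcal Q<0$, all the rescaled quantities stay bounded. Expanding Eq.~\eqref{eq:iso} now yields
\begin{equation}\label{eq:lin}
2n\langle p-z_1,f\rangle\ge1+\theta\iota_3^2-o(1),\qquad-2\langle z_2,h\rangle\ge|p|^2+\iota_1^2+\iota_2^2-o(1).
\end{equation}
In particular $\theta$ stays bounded away from zero.

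\emph{Completing squares.} Put $k_1=1/(5-z)$ and $k_2=1/z$. Then $k_2\ge3/(1+6\theta)$ and $(\iota_2+\iota_3)^2/5\le k_1\iota_3^2+k_2\iota_2^2$. Insert Eqs.~\eqref{eq:d12} and \eqref{eq:lin} in $\mathcal Q$, and use $|f|,|h|\le1$. We obtain
\begin{equation}\label{eq:sos}
\mathcal Q\ge g(\theta)+\Big|z_1+\frac{k_1}nf\Big|^2+3\Big|z_2+\frac{k_2}3h\Big|^2+k_2\Big|p-\frac{k_1}{nk_2}f\Big|^2-k_2a^2-o(1).
\end{equation}
Let $\pi_1,\pi_2,\pi_3$ be the components of these three vectors along $u,v,u$ respectively. From the definitions,
\[
\langle u,z_1\rangle=2a+n\langle v,z_2\rangle,\qquad\langle u,f\rangle+\langle v,h\rangle=\tau\langle v,z_2\rangle=o(1).
\]
With $k=k_2+\theta k_2^2/(3k_1)$ it follows that $\pi_1-n\pi_2+k\pi_3=(2+k)a+o(1)$. By Cauchy--Schwarz,
\[
\pi_1^2+3\pi_2^2+k_2\pi_3^2\ge\frac{(2+k)^2a^2}{1+\theta/3+k^2/k_2}-o(1)\ge k_2a^2-o(1).
\]
The last step uses $k\ge k_2(1+\theta/3)$, which holds because $k_2\ge k_1$. So Eq.~\eqref{eq:sos} gives $\mathcal Q\ge\inf g-o(1)>0$, a contradiction.
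\end{proof}

\subsection{A function that is convex in almost all directions}
Fix $\lambda$ with $2\sqrt\ba\le\lambda\le\epsilon_0/2$. On the product of the unit balls of $\mathbb R^N$ and $\mathbb R^M$ define
\[
q=|x|^2,\quad r=|y|^2,\quad R_1=W(y)x-\lambda x,\quad R_2=F(x)-b,\quad\tau=1-q+\frac{\lambda^2}{\epsilon_0},
\]
and
\begin{equation}\label{eq:V}
\Psi=\frac\kappa6r^6\tau^2+r^5|R_1|^2+\frac{3r^6|R_2|^2}\tau,\qquad V=(\Psi+\lambda^4)^{1/6}+\frac{2\lambda^2}{\epsilon_0}\,\tau^{-2/3}.
\end{equation}

\begin{lemma}\label{lem:V}
The negative part of the Euclidean Hessian of $V$ satisfies $N^{-1}\Tr(\nabla^2V)_-\to0$ in probability, uniformly over the points with $\tau\le\epsilon_0$.
\end{lemma}
\begin{proof}
$V$ is a smooth function of the four quantities $q,r,|R_1|^2,|R_2|^2$. Up to a bounded matrix of rank four, its Hessian is the linear combination of their Hessians given by the first order chain rule. We denote by a dot one half of the corresponding quadratic form in a direction $(u,\mu v)$, with $|u|=|v|=1$ and $\mu\ge0$. Then $\dot q=1$, $\dot r=\mu^2$ and
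\begin{align*}
(|R_1|^2)^\cdot&=|W(y)u+\mu D(x)^{\sf T}v-\lambda u|^2+2\mu\langle v,D(R_1)u\rangle,\\
(|R_2|^2)^\cdot&=|D(x)u|^2+\langle u,W(R_2)u\rangle .
\end{align*}
This form is a polynomial with bounded coefficients in $W(y),W(R_2),D(x),D(R_1)$ and their transposes. By Lemma~\ref{lem:unif} and polynomial approximation, it suffices to show that it is non-negative in the Fock model. By homogeneity and continuity we may assume $\mu>0$ and $r>0$.

In the Fock model $W(y)=\sqrt r\,\mathsf A$ and $D(x)=\sqrt q\,\mathsf D$. The operator $W(R_2)$ is $|R_2|$ times a unit combination of $\mathsf A,\mathsf A'$, and $D(R_1)$ is $|R_1|$ times a unit combination of $\mathsf D,\mathsf D'$. Put $\theta'=\tau\mu^2/r$. The terms of $\dot\Psi$ that contain $R_1$ or $R_2$ are bounded below by
\[
5r^4\mu^2|R_1|^2-2r^5\mu|R_1|\delta_1\ge-\frac{r^6\delta_1^2}5
\]
and
\[
\frac{3r^6(1+6\theta')}{\tau^2}|R_2|^2-\frac{6r^6}\tau|R_2|\delta_2\ge-\frac{3r^6\delta_2^2}{1+6\theta'} .
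\]
With $\nu=\mu\sqrt{q/r}$, the remaining terms are
\[
\kappa r^6\tau\Big(\theta'-\frac13\Big)+r^5\big|\sqrt r\,(\mathsf Au+\nu\mathsf D^*v)-\lambda u\big|^2+\frac{3r^6q}\tau|\mathsf Du|^2 .
\]
Now use $\theta'\ge\tau\nu^2$, $q\ge1-\epsilon_0$ and $|Z-\lambda u|^2\ge(1-\epsilon_0)|Z|^2-\lambda^2/\epsilon_0$. Lemma~\ref{lem:fock} applies because $\ba\le\lambda^2\le\epsilon_0\tau$, and it gives
\[
\dot\Psi\ge r^6\tau\,\mathcal Q-\frac{r^5\lambda^2}{\epsilon_0}\ge-\frac{r^5\lambda^2}{\epsilon_0}.
\]
Since $\Psi\ge r^6\tau^2/12$, we have $r^5\le8\Psi^{5/6}\tau^{-5/3}$. The first term of $V$ therefore contributes at least $-\frac43\lambda^2\tau^{-5/3}/\epsilon_0$ to $\dot V$. The second term contributes exactly $\frac43\lambda^2\tau^{-5/3}/\epsilon_0$.
\end{proof}

\subsection{The exponent $1/3$}\label{sec:third}
Take $\epsilon=\ba/2$ and suppose that Eq.~\eqref{eq:red} holds. Then $2Y\cdot b\ge\lambda-\ba-o(1)\ge\lambda/2-o(1)$, so
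\begin{equation}\label{eq:align}
B\,|\EE Y|^2\ge\lambda^2/16-o(1).
\end{equation}
In particular $\lambda\le4\sqrt B\le\epsilon_0/2$ if $c_0$ is small. Admissibility and Eq.~\eqref{eq:phi} give $s_w\le\lambda$ and $w\le\lambda s_w(s_w+w)$, hence $w\le2\lambda^3$. At the point $(X,Y)$ we thus have $\tau\to\lambda^2/\epsilon_0$, $|R_1|\le\lambda^2$ and $|R_2|\le2\lambda^3+o(1)$. Therefore
\begin{equation}\label{eq:end}
\EE V(X,Y)\le C\lambda^{2/3}+o(1)
\end{equation}
with a universal constant $C$.

Realize $\xi$ as the endpoint of a Brownian motion $(\xi_s)_{0\le s\le1}$, and let $(X_s,Y_s)=\EE[(X,Y)\mid\xi_s]$. This martingale stays in the product of the unit balls. Its differential is $J_s\,\de\xi_s$, where $J_s$ is the conditional expectation of the Jacobian of $(X,Y)$. So $\|J_s\|^2=O(1/N)$.

The mean of $|X_s|^2$ increases continuously from $0$ to $1-o(1)$, and its variance is $O(1/N)$. Choose $s_0$ with $\EE|X_{s_0}|^2=1-\epsilon_0/2$. For each $s\ge s_0$ we have $\tau\le\epsilon_0$ with probability $1-O(1/N)$. It\^o's formula and Lemma~\ref{lem:V} give
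\[
\EE V(X,Y)-\EE V(X_{s_0},Y_{s_0})=\frac12\int_{s_0}^1\EE\Tr\big(J_s^{\sf T}\,\nabla^2V\,J_s\big)\,\de s\ge-o(1).
\]
At time $s_0$ we have $\tau\ge\epsilon_0/2$ w.h.p., and $V\ge r\tau^{1/3}/2$ always. Also $\EE|Y_{s_0}|^2\ge|\EE Y|^2$. With Eq.~\eqref{eq:end} this yields
\[
|\EE Y|^2\le C\lambda^{2/3}+o(1),
\]
again with a universal constant. Comparing with Eq.~\eqref{eq:align}, we find
\[
B\ge c\,\lambda^{4/3}\ge c\,\ba^{2/3}
\]
for a universal $c>0$. This contradicts $B<c_0^2\,\ba^{2/3}$ if $c_0\le1$ is small enough.

Theorem~\ref{thm:avoid} follows from this and Sec.~\ref{sec:ogp}, with
\[
\alpha p_D^2=\min\big\{\sqrt\ba,\ \max(B_*+\delta_\alpha,\ c_0^2\,\ba^{2/3})\big\}.
\]

\section{Results on gradient descent dynamics}\label{sec:dyn}

\subsection{The dynamics is a Lipschitz protocol}\label{sec:lip}
Fix $T\ge0$ and $t$, and work on the event $\|W\|\le C$. The drift in Eq.~\eqref{eq:dyn} is odd. With a radial cutoff it extends to an odd vector field on $\mathbb R^N$ with Lipschitz constant $O(1)$.

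We make three changes to the dynamics. We write $x_0=\xi_0/|\xi_0|$ with $\xi_0$ Gaussian, and replace it by $\xi_0/\sqrt N$. We drop the noise term $\sqrt{2T/N}\int x\,(x\cdot\de\beta)$, which is $O(N^{-1/2})$. We discretize time by the Euler scheme with step $t/N$. By Gr\"onwall's inequality, these changes move $x_t$ by $o(1)$ in probability.

The resulting point is an odd function of $\xi_0$ and of the standardized Brownian increments. Its Lipschitz constant is at most $e^{Ct}(1+\sqrt{2Tt})/\sqrt N$. Thus Theorem~\ref{thm:avoid} applies to $x_t$. By Fubini's theorem, the time that the dynamics spends during $[0,t]$ in $\epsilon$-traps of energy at least $e_0/3$ tends to zero in probability.

\subsection{Away from traps the dynamics descends}
Sellke \cite{Sel} proved that low temperature Langevin dynamics leaves saddles of extensive index in spherical spin glasses. We give a short argument for this step, based on a Lyapunov function. Let $\Upsilon_s$ be the noiseless gradient flow run for time $s$, and set
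\[
U=E+E\circ\Upsilon_s,\qquad\text{so that}\qquad E\le U\le2E .
\]
Write $g=\nabla E(x)$ and $\HH=\nabla^2E(x)$. Differentiating along the flow gives
\[
g\cdot\nabla U=|g|^2+|\nabla E(\Upsilon_sx)|^2\ge|g|^2 .
\]
During time $s$ the flow moves $x$ by $O_s(|g|)$, and the gradient stays $O_s(|g|)$. The first derivative of $\Upsilon_s$ is $e^{-s\HH}+O_s(|g|)$, and its second derivative is $O_s(1)$. Hence, in operator norm,
\[
\nabla^2U=\HH\,(1+e^{-2s\HH})+O_s(|g|).
\]
The generator $\mathcal D$ of Eq.~\eqref{eq:dyn} therefore satisfies
\begin{equation}\label{eq:gen}
\mathcal DU\le-|g|^2+T\Big[\frac1N\Tr\HH(1+e^{-2s\HH})+C_s|g|\Big].
\end{equation}

Consider a point with $E\ge e_0/3$ that is not an $\epsilon$-trap. By Eq.~\eqref{eq:hess} and Lemma~\ref{lem:spec}(a), either $|g|\ge c$, or $\HH$ has $cN$ eigenvalues below $-c$. Choose $s$ so large that in the second case the normalized trace in Eq.~\eqref{eq:gen} is at most $-2$. Then choose $T_0$ small. In both cases $\mathcal DU\le-T$ for $T\le T_0$. At all other points $\mathcal DU\le C_sT$.

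The martingale part of $U(x_t)$ is $O(N^{-1/2})$, uniformly on bounded time intervals. Combining this with Sec.~\ref{sec:lip}, w.h.p.
\[
U(x_{t_2})\le U(x_{t_1})-T(t_2-t_1)+o(1)
\]
simultaneously for all intervals $[t_1,t_2]\subset[0,t]$ on which $E\ge e_0/3$. Now $U\le2\max E$ is bounded in terms of $\alpha$ and $p_0$ only. So if $t\ge C(\alpha,p_0)/T$, there is a last time $t_1\le t$ with $E(x_{t_1})\le e_0/3$. Then
\[
E(x_t)\le U(x_t)\le U(x_{t_1})+o(1)\le\tfrac23e_0+o(1).
\]
This proves Theorem~\ref{thm:main}. \qed

\section{Perspectives}
We have shown that the appearance of spurious minima does not mark the failure of weakly noisy gradient descent in this model, and that near isostaticity the two transitions do not even have the same scaling. Several questions remain open.
\begin{itemize}
\item \emph{Zero noise.} Theorem~\ref{thm:avoid} and Sec.~\ref{sec:lip} hold at $T=0$. For $p_0<p_D$, noiseless gradient descent therefore meets no trap of positive energy density at any fixed time. We have not excluded that it stays forever near saddles of extensive index when $N\to\infty$ is taken first.
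\item \emph{The location of the transition.} Our bound does not decide whether the dynamical and thermodynamic rigidity points coincide, and it does not give the relaxation exponent measured in \cite{KU}. We have not estimated the gap $\delta_\alpha$. A version of Eq.~\eqref{eq:V} adapted to general $\alpha$ might give a good explicit value.
\item \emph{The optimal exponent.} A formal self-similar solution of the constraints in Eq.~\eqref{eq:lin} suggests that some Lipschitz protocols do find traps at $p_0\approx(1-\alpha)^{1/\sqrt{10}}$. We have not proved this. If it is correct, the exponent $1/3$ is close to the best that can be obtained without using further properties of gradient descent.
\end{itemize}

\begin{thebibliography}{99}
\bibitem{Bi} D. Bi, J. H. Lopez, J. M. Schwarz and M. L. Manning, \emph{A density-independent rigidity transition in biological tissues}, Nature Physics 11, 1074 (2015).
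\bibitem{U} P. Urbani, \emph{A continuous constraint satisfaction problem for the rigidity transition in confluent tissues}, J. Phys. A 56, 115003 (2023).
\bibitem{F} Y. V. Fyodorov, \emph{A spin glass model for reconstructing nonlinearly encrypted signals corrupted by noise}, J. Stat. Phys. 175, 789 (2019).
\bibitem{KU} P. J. Kamali and P. Urbani, \emph{Dynamical mean field theory for models of confluent tissues and beyond}, SciPost Phys. 15, 219 (2023), arXiv:2306.06420.
\bibitem{MS} A. Montanari and E. Subag, \emph{Solving systems of random equations via first and second-order optimization algorithms}, arXiv:2306.13326.
\bibitem{MS2} A. Montanari and E. Subag, \emph{Tight Lipschitz hardness for solving random polynomial equations}, arXiv:2611.28390.
\bibitem{HStriv} B. Huang and M. Sellke, \emph{Strong topological trivialization of multi-species spherical spin glasses}, arXiv:2308.09677.
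\bibitem{MSa} A. Montanari and B. Saeed, \emph{Topological trivialization in non-convex empirical risk minimization}, arXiv:2602.14969.
\bibitem{KD} J. Kent-Dobias, \emph{Algorithm-independent bounds on complex optimization through the statistics of marginal optima}, arXiv:2407.02092; \emph{Conditioning the complexity of random landscapes on marginal optima}, arXiv:2407.02082.
\bibitem{SM} S. Sarao Mannelli, G. Biroli, C. Cammarota, F. Krzakala and L. Zdeborov\'a, \emph{Who is afraid of big bad minima? Analysis of gradient-flow in a spiked matrix-tensor model}, arXiv:1907.08226.
\bibitem{MBB} A. Maillard, T. Bonnaire and G. Biroli, \emph{Topological exploration of high-dimensional empirical risk landscapes: general approach, and applications to phase retrieval}, arXiv:2602.17779.
\bibitem{Gam} D. Gamarnik, \emph{The overlap gap property: a geometric barrier to optimizing over random structures}, arXiv:2109.14409.
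\bibitem{GJW} D. Gamarnik, A. Jagannath and A. S. Wein, \emph{Hardness of random optimization problems for Boolean circuits, low-degree polynomials, and Langevin dynamics}, arXiv:2004.12063.
\bibitem{Sub} E. Subag, \emph{Following the ground-states of full-RSB spherical spin glasses}, arXiv:1812.04588.
\bibitem{HSlip} B. Huang and M. Sellke, \emph{Tight Lipschitz hardness for optimizing mean field spin glasses}, arXiv:2110.07847.
\bibitem{HSstab} B. Huang and M. Sellke, \emph{Strong low degree hardness for stable local optima in spin glasses}, arXiv:2501.06427.
\bibitem{NS} A. Nica and R. Speicher, \emph{Lectures on the Combinatorics of Free Probability}, Cambridge University Press (2006).
\bibitem{Shl} D. Shlyakhtenko, \emph{Random Gaussian band matrices and freeness with amalgamation}, Int. Math. Res. Not. 1996, 1013 (1996).
\bibitem{Sub2} E. Subag, \emph{The complexity of spherical $p$-spin models: a second moment approach}, Ann. Probab. 45, 3385 (2017).
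\bibitem{AW} J.-M. Aza\"is and M. Wschebor, \emph{Level Sets and Extrema of Random Processes and Fields}, Wiley (2009).
\bibitem{Sel} M. Sellke, \emph{The threshold energy of low temperature Langevin dynamics for pure spherical spin glasses}, arXiv:2305.07956.
\end{thebibliography}

\end{document}
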